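# Global Three-axis Attitude Stabilization with Bounded Magnetorquers, No Rate Gyros and Unknown Inertia in a Persistently Exciting Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback laws are designed that globally stabilize the attitude of an inertial pointing spacecraft actuated only by magnetorquers, under any prescribed limit on the magnetic moment. The magnetic field is assumed bounded and persistently exciting, the measurements exact, and disturbance torques absent. When bounds on the inertia and on the excitation are known, two laws give global stability with exponential convergence. One uses attitude and attitude rate, for an unknown constant inertia matrix. The other needs no rate measurement and lets the inertia vary arbitrarily in time within its bounds. A third law, also without rate measurement, needs no bounds and converges exponentially on every bounded set of initial states. Persistent excitation is shown to be necessary for uniform stabilization. For a fixed ratio of the inertia bounds, the rate of the second law has the best order that a nonanticipating controller can guarantee over all fields with the given excitation. For a tilted rotating dipole, the excitation condition holds on every circular orbit.

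## 1. Introduction

A magnetorquer produces torque by driving a current through a coil immersed in the geomagnetic field. It needs no propellant and has no moving parts, but it gives no torque about the direction of the field. A spacecraft without other actuators must therefore exploit the change of that direction along the orbit.

For inertial pointing, Lovera and Astolfi [1, 2] obtained almost global convergence by low gain feedback of attitude and attitude rate (state feedback). They also obtained a local result by feedback of attitude only (output feedback). Their laws use the exact inertia matrix. Celani [3] removed that requirement. His main theorem concerns the proportional derivative law with gains $\epsilon^2k_1$ and $\epsilon k_2$. It states that, for small $\epsilon$, this law is *locally* exponentially stabilizing for all constant inertia matrices within known bounds. The field is that of a dipole on a circular orbit, and an averaged matrix is assumed positive definite. A local output feedback is also given in [3], and sampled versions are given in [4].

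Among later works, Invernizzi and Lovera [5] obtain almost global stability without unwinding. Sofyalı, Jafarov and Wisniewski [6] obtain global ultimate boundedness by sliding modes, under inertia uncertainty and disturbances. The laws of [7, 8] address detumbling, in which only the angular rate is driven to zero. We know of no result that gives global attitude stabilization for uncertain inertia without rate measurements, nor of one that dispenses with prior bounds on both the inertia and the field.

In this work the dipole model is replaced by any bounded, persistently exciting field, and the magnetic moment obeys an arbitrary limit. As in [3], a magnetometer is available, and noise and disturbances are not modeled. We prove the following.

1. With a three-dimensional filter, a saturation and a sign variable added, the proportional derivative law becomes *globally* stabilizing. This holds for all $k_1,k_2>0$, small $\epsilon$, and all constant inertia matrices within known bounds (Theorem 1).
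2. The same stability property is achieved without rate measurements, with explicit gains, even if the inertia varies arbitrarily in time within known bounds (Theorem 2).
3. One output feedback, containing no information on the inertia or on the excitation, globally stabilizes every such spacecraft in every such field (Theorem 3).
4. Persistent excitation is necessary for uniform stabilization with bounded moments. The rate in Theorem 2 is worst-case optimal among nonanticipating controllers, up to a factor depending only on the ratio of the inertia bounds (Theorem 4).
5. For the tilted rotating dipole of [3], the orbit assumption made there always holds (Proposition 5).

The designs store the angular impulse that has been requested but not yet delivered. The coils unload this stored vector as if it were the momentum of a set of reaction wheels. The unloading rule is the classical cross product law for physical wheels (see [9]), although here no wheel exists. We also borrow the quaternion sign hysteresis of [10], a Lyapunov cross term of the kind used in [3], and the idea of switching through a list of controllers from [11, 12]. No averaging is used.

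Section 2 describes the model. Section 3 contains the control laws, their stability proofs and the limitations. Section 4 treats the dipole field.

### 1.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $[s]_+=\max\{s,0\}$. For $\ell>0$ let $\operatorname{sat}_\ell(x)=x\min\{1,\ell/\|x\|\}$, with $\operatorname{sat}_\ell(0)=0$.

A quaternion $q$ has vector part $q_v$, scalar part $q_4$ and conjugate $q^*$. The Hamilton product is $\otimes$ and its identity is $\mathbf 1$. Vectors are identified with quaternions having zero scalar part.

## 2. Modeling

Let the unit quaternion $q$ describe the body frame relative to the inertial frame. Let $R$ be the corresponding rotation, $Rx=q\otimes x\otimes q^*$. The target attitude is $R=I$, that is, $q_v=0$.

Let $\omega$, $J$ and $m$ be the angular rate, the inertia matrix and the magnetic moment of the coils, in body axes. In inertial axes, let $B(t)$ be the magnetic field, $\Omega=R\omega$ the angular rate, and $h=RJ\omega$ the angular momentum. Then

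$$
\dot q=\tfrac12\,\Omega\otimes q,\qquad \dot h=(Rm)\times B(t),\qquad \Omega=Mh,\quad M=RJ^{-1}R^\top. \tag{1}
$$

In particular $\dot q_4=-\frac12q_v^\top\Omega$ and $\|\dot q\|=\frac12\|\Omega\|$. For constant $J$, system (1) is the model of [3] written in inertial axes. A time-varying $J$ describes a redistribution of mass that carries no angular momentum relative to the body frame.

**Assumption 1.** The matrix $J(t)$ is symmetric and measurable in $t$, and $J_{min}I\le J(t)\le J_{max}I$ with $J_{min}>0$. We set $\kappa=J_{max}/J_{min}$.

Fix any limit $m_{max}>0$ on the magnetic moment and any reference field strength $B_0>0$. Define

$$
b=\frac{B}{\max\{B_0,\|B\|\}},\qquad \Pi=\|b\|^2I-bb^\top ,
$$

so that $0\le\Pi\le I$.

**Assumption 2.** The field $B$ is measurable and bounded, and there are $T>0$ and $\mu\in(0,1]$ such that

$$
\frac1T\int_t^{t+T}\Pi(s)\,ds\ \ge\ \mu I\qquad\text{for all }t\ge0. \tag{2}
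$$

**Remark 1.** In [3] the field is a finite sum of sinusoids, and the mean $\Gamma_{av}$ of $\Gamma=\|B\|^2I-BB^\top$ is assumed positive definite. This implies Assumption 2. Indeed, the mean of $\Gamma$ over $[t,t+T]$ then tends to $\Gamma_{av}$ uniformly in $t$, and $\Pi\ge\Gamma/\bar B^2$ with $\bar B=\max\{B_0,\sup\|B\|\}$.

## 3. Control design

All our controllers have a state $p\in\mathbb R^3$ and apply

$$
m=\frac{R^\top(b\times p)}{T\max\{B_0,\|B\|\}} . \tag{3}
$$

This requires only the current attitude and magnetometer reading. It gives

$$
\dot h=\frac1T\Pi p,\qquad \|m\|\le\frac{\|p\|}{TB_0}. \tag{4}
$$

If $\dot p=-\Pi p/T+v$, then the vector

$$
H=h+p
$$

obeys $\dot H=v$. Thus $H$ is fully actuated, and the field does not appear in its equation. The price is the term $-Mp$ in $\Omega=M(H-p)$, which is kept small by means of Lemma 6 in the Appendix.

Let $X=\|q_v\|+\|h\|+\|p\|$, and let $t_0\ge0$ be the time at which the controller is switched on. We aim at the estimate

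$$
X(t)\le K\,X(t_0)\exp\!\big(-\lambda\,[\,t-t_0-KX(t_0)\,]_+\big),\qquad t\ge t_0, \tag{5}
$$

for all $t_0$ and all initial values of $(q,h,p)$. It gives Lyapunov stability and global attractivity, uniformly in $t_0$, together with local exponential stability. A delay proportional to the initial momentum is unavoidable when the torque is bounded.

In the proofs of Theorems 1 and 2 we choose units in which $T=J_{min}=1$, so that

$$
\kappa^{-1}I\le M\le I .
$$

A change of units preserves the form of (5). We write $\nu=\mu/3$.

### 3.1 State feedback

Let $\sigma\in\{-1,1\}$ satisfy $\sigma q_4>-\frac12$ at time $t_0$, and let it change sign whenever $\sigma q_4$ reaches $-\frac12$. Consider

$$
\dot p=-\frac1T\Pi p+v,\qquad v=-\epsilon^2k_1\sigma q_v-\epsilon k_2\operatorname{sat}_{\bar\omega}(\Omega). \tag{6}
$$

**Theorem 1.** *Fix $J_{min},J_{max},T,\mu$ and any $k_1,k_2,\bar\omega>0$. There is $\epsilon^*>0$ such that for each $0<\epsilon<\epsilon^*$ there are $K,\lambda>0$ with the following property. For every constant $J$ satisfying Assumption 1 and every field satisfying Assumption 2, all solutions of (1), (3), (6) satisfy (5). If $p(t_0)=0$, then $\|m(t)\|\le m_{max}$ for all $t\ge t_0$.*

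*Proof.* Put $a=\epsilon k_2$, $c=\epsilon^2k_1$ and $x=\sigma q_v$. Since $\|v\|\le c+a\bar\omega$, the vectors $p$ and $H$ grow at most linearly. Between two sign changes $q_4$ varies by $1$, so sign changes cannot accumulate. Hence solutions exist for all $t\ge t_0$.

Define $\rho$ by

$$
\dot\rho=-\nu\rho+2\|v\|,\qquad \rho(t_0)=2\|p(t_0)\| .
$$

Lemma 6 and variation of constants give $\|p\|\le\rho$. If $p(t_0)=0$, then $\rho\le2(c+a\bar\omega)/\nu$, and (4) gives the bound on $m$ for small $\epsilon$.

*Step 1: the momentum becomes small.* Write $\operatorname{sat}_{\bar\omega}(\Omega)=\theta\Omega$ with $0<\theta\le1$. Then $\dot H=v=-cx-a\theta M(H-p)$. Almost everywhere,

$$
\frac{d}{dt}\|H\|\le-\frac{a\theta}{\kappa}\|H\|+a\theta\rho+c,\qquad \|v\|\le c+a\theta(\|H\|+\rho).
$$

Let $N=\|H\|+\rho/(4\kappa)$. For $a\le\nu/(16\kappa)$ we obtain

$$
\dot N\le-\frac{a\theta}{2\kappa}\|H\|-\Big(\frac{\nu}{4\kappa}-2a\Big)\rho+2c\le-\frac{a\theta}{2\kappa}N+2c .
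$$

Since $\|\Omega\|\le4\kappa N$, we have $\theta N\ge\min\{N,\bar\omega/(4\kappa)\}$. Take $\epsilon$ so small that

$$
N_*:=\frac{8\kappa c}{a}=\frac{8\kappa k_1}{k_2}\,\epsilon\le\frac{\bar\omega}{4\kappa}.
$$

Then $\dot N\le-2c$ whenever $N\ge N_*$. The first time $t_1\ge t_0$ at which $N\le N_*$ therefore satisfies $t_1-t_0\le N(t_0)/(2c)$. For $t\ge t_1$ we have $N\le N_*$ and $\theta=1$.

*Step 2: the attitude converges.* Let $t\ge t_1$. Put $\eta=H/\epsilon$ and $\zeta=\rho/\epsilon$, so that $\|\eta\|\le8\kappa k_1/k_2$ and $\|p\|\le\epsilon\zeta$. Let $U=2(1-\sigma q_4)$. Since $U=2\|x\|^2/(1+\sigma q_4)$ and $\sigma q_4\ge-\frac12$,

$$
\|x\|^2\le U\le4\|x\|^2. \tag{7}
$$

Choose $\beta>0$ with

$$
\beta\Big(1+\frac{k_2^2}{k_1}\Big)\le\frac{k_2}{\kappa^2},\qquad \beta^2\le\frac{k_1}{2\kappa},\qquad \beta\le\frac{k_2}{8\kappa},
$$

and define

$$
V=k_1U+\tfrac12\eta^\top M\eta+\beta x^\top\eta+\tfrac12\zeta^2 .
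$$

By (7) and the second condition on $\beta$, the function $V$ lies between two fixed positive multiples of $\|x\|^2+\|\eta\|^2+\zeta^2$.

In this step $C$ denotes constants independent of $\epsilon$, $J$, $B$ and the solution. Between sign changes,

$$
\Omega=\epsilon M\eta-Mp,\qquad \dot U=x^\top\Omega,\qquad \|\dot x\|\le\tfrac{\epsilon}{2}(\|\eta\|+\zeta),
$$

$$
\dot\eta=-\epsilon(k_1x+k_2M\eta)+k_2Mp,\qquad \dot\zeta\le-\nu\zeta+C\epsilon(\|x\|+\|\eta\|+\zeta).
$$

Because $J$ is constant,

$$
\tfrac12\eta^\top\dot M\eta=\eta^\top(\Omega\times M\eta)=-\eta^\top(Mp\times M\eta).
$$

Since $\eta$ is bounded, this is at most $C\epsilon\zeta\|\eta\|$. The two terms $\pm\epsilon k_1x^\top M\eta$ cancel in $\dot V$, and we get

$$
\dot V\le\epsilon\Big[-k_2\|M\eta\|^2-\beta k_1\|x\|^2+\beta k_2\|x\|\|\eta\|+\tfrac\beta2\|\eta\|^2\Big]-\nu\zeta^2+C\epsilon\zeta(\|x\|+\|\eta\|+\zeta).
$$

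By Young's inequality and the first condition on $\beta$, the bracket is at most

$$
-\frac{\beta k_1}{2}\|x\|^2-\frac{k_2}{2\kappa^2}\|\eta\|^2 .
$$

The last term in the bound on $\dot V$ is at most $(\frac\nu2+C\epsilon)\zeta^2+C\epsilon^2(\|x\|^2+\|\eta\|^2)$. Hence $\dot V\le-\epsilon V/C$ for small $\epsilon$.

At a sign change $U$ drops from $3$ to $1$. Thus $V$ changes by at most $-2k_1+2\beta\|\eta\|$, which is nonpositive by the third condition on $\beta$. So $V$ decays exponentially on $[t_1,\infty)$.

*Step 3: conclusion.* Fix $\epsilon$, and let $C'$ denote constants that may depend on it. Step 2 gives $\lambda>0$ such that

$$
X(t)\le C'e^{-\lambda(t-t_1)}\big(\|q_v(t_1)\|+N(t_1)\big),\qquad t\ge t_1 .
$$

If $t_1>t_0$, then $N(t_0)>N_*$. On $[t_0,t_1]$ we then have $N\le N(t_0)$ and $\|q_v\|\le1\le N(t_0)/N_*$. In all cases, therefore, $\|q_v\|+N\le C'X(t_0)$ on $[t_0,t_1]$, and $t_1-t_0\le C'X(t_0)$. Since $X\le C'(\|q_v\|+N)$, estimate (5) follows. ∎

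**Remark 2.** Theorem 1 is false for the static law $m=-(R^\top B)\times(\epsilon^2k_1q_v+\epsilon k_2\omega)$ of [3]. Take a torque-free motion of an axisymmetric body in which $\Omega(t)$ describes a nondegenerate cone. Let $B$ be a fixed nonzero multiple of $\Omega+\epsilon k_1q_v/k_2$ along this motion. For all small $\epsilon$ these fields satisfy Assumption 2 with the same $T$ and $\mu$. Since $R^\top q_v=q_v$, the static law gives $m=0$ along the motion, and the body tumbles forever.

### 3.2 Output feedback

We now replace the angular rate by an attitude increment. The increment is recorded as soon as it reaches a threshold, which prevents aliasing however fast the spacecraft spins. Choose

$$
a=\frac{\mu}{36\kappa},\qquad \gamma=\frac{a}{80\kappa^2},\qquad 0<\delta\le\min\Big\{\frac1{4\kappa},\ \frac{6\kappa B_0T^2m_{max}}{J_{min}}\Big\}. \tag{8}
$$

Let $t_k=t_0+kT$. On $[t_k,t_{k+1}]$ put $e(t)=q(t)\otimes q(t_k)^*$. Let $t_k'$ be the first time in this interval at which $2\|e_v\|=\delta$, or $t_k'=t_{k+1}$ if there is none. Define

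$$
z_k=2e_v(t_k'),\qquad x_k=\sigma_kq_v(t_k).
$$

Here $\sigma_0\in\{-1,1\}$ satisfies $\sigma_0q_4(t_0)>-\frac12$. We set $\sigma_{k+1}=-\sigma_k$ if $\sigma_kq_4(t_{k+1})\le-\frac12$, and $\sigma_{k+1}=\sigma_k$ otherwise. The controller is (3) together with

$$
\begin{aligned}
\dot p&=-\frac1T\Pi p\qquad\text{on }[t_k,t_{k+1}),\\
p(t_{k+1})&=p(t_{k+1}^-)-\frac{aJ_{min}}{T}\big(z_k+\gamma\operatorname{sat}_\delta(x_k)\big).
\end{aligned} \tag{9}
$$

**Theorem 2.** *There is $K\ge1$, depending only on $J_{min},J_{max},T,\mu,\delta$, with the following property. For every $J(t)$ satisfying Assumption 1 and every field satisfying Assumption 2, all solutions of (1), (3), (8), (9) satisfy (5) with*

$$
\lambda=\frac{\gamma}{20T}=\frac{\mu}{57600\,\kappa^3T}.
$$

*If $p(t_0)=0$, then $\|p(t)\|\le TB_0m_{max}$ and $\|m(t)\|\le m_{max}$ for all $t\ge t_0$.*

*Proof.* On $[t_k,t_{k+1})$ the vector $H$ is constant and $\|p\|$ is nonincreasing, so solutions exist for all $t\ge t_0$. Symbols without argument denote values at $t_k$. A superscript $+$ denotes values at $t_{k+1}$, after the update of $p$. Put

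$$
u=\operatorname{sat}_\delta(x),\qquad s=t_k'-t_k\in(0,1],\qquad \alpha=\frac a{2\kappa},\qquad N=\max\{\|H\|,\,5\kappa\|p\|\}.
$$

Note that $\nu=12\kappa a$. By (9) and Lemma 6,

$$
H^+=H-az-a\gamma u,\qquad \|p^+\|\le(1-\nu)\|p\|+a\|z\|+a\gamma\|u\|. \tag{10}
$$

Both $\|z\|$ and $\|u\|$ are at most $\delta$. If $p(t_0)=0$, induction gives $\|p\|\le2a\delta/\nu=\delta/(6\kappa)$. In the original units this reads $\|p\|\le\delta J_{min}/(6\kappa T)$. The last claim now follows from (8) and (4).

*Step 1: the increment provides damping.* Throughout the interval,

$$
\|\Omega(t)\|\le\|H\|+\|p\|\le\tfrac65N,\qquad 2\dot e=\Omega\otimes e=\Omega+\Omega\otimes(e-\mathbf 1).
$$

On $[t_k,t_k']$ we have $\|e_v\|\le\delta/2$, so $e_4>0$ by continuity. Hence $\|e-\mathbf 1\|^2=2(1-e_4)\le2\|e_v\|^2\le\delta^2$ there. Let $\bar M$ be the mean of $M$ over $[t_k,t_k']$. Integration gives

$$
z=s(\bar MH+d),\qquad \|d\|\le\|p\|+\tfrac65\delta N\le\frac N{2\kappa},\qquad \|z\|\le\tfrac65sN. \tag{11}
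$$

If $s<1$, then $\|z\|=\delta$. Therefore

$$
sN\ge\min\{N,\tfrac56\delta\},\qquad\text{and}\qquad s=1\ \text{ if }N<\tfrac56\delta. \tag{12}
$$

The matrix $\bar M$ is symmetric and $\kappa^{-1}I\le\bar M\le I$. Thus $\|I-as\bar M\|\le1-as/\kappa$, and (10), (11) yield

$$
\|H^+\|\le(1-\alpha s)N+a\gamma\|u\|,\qquad 5\kappa\|p^+\|\le(1-6\kappa a)N+5\kappa a\gamma\|u\| .
$$

By convexity, $((1-\theta)N+w)^2\le(1-\theta)N^2+w^2/\theta$ for $0<\theta\le1$. Apply this with $\theta=\alpha s$ to the first bound and with $\theta=6\kappa a\ge\alpha s$ to the second. The terms $w^2/\theta$ equal $4\kappa^2\gamma^2\|u\|^2\alpha/s$ and $\frac{25}3\kappa^2\gamma^2\|u\|^2\alpha$, respectively. Consequently

$$
(N^+)^2\le N^2-\frac\alpha s\Big[(sN)^2-10\kappa^2\gamma^2\|u\|^2\Big]. \tag{13}
$$

*Step 2: the momentum becomes small.* Let $N_*=5\kappa\gamma\delta$. Then $N_*<\frac56\delta$ and $10\kappa^2\gamma^2\|u\|^2\le\frac12N_*^2$.

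If $N\ge N_*$, then $sN\ge N_*$ by (12). So (13) gives $(N^+)^2\le N^2-\frac\alpha2N_*N$, and hence

$$
N^+\le N-\tfrac14\alpha N_* .
$$

If $N\le N_*$, then $s=1$, and (13) gives $N^+\le N_*$. Thus $N$ decreases until an index $\bar k\le4N(t_0)/(\alpha N_*)$, where $\bar k=0$ if $N(t_0)\le N_*$. For all $k\ge\bar k$ we have $N\le N_*$ and $s=1$.

*Step 3: the attitude converges.* Let $k\ge\bar k$. With $U=2(1-\sigma q_4)$, define

$$
V=U+\frac1a\,x^\top H,\qquad W=V+\frac{4\kappa}{a^2}N^2 .
$$

Neither function involves $J$. Inequality (7) holds at the sampling times, and $|x^\top H|/a\le\frac12\|x\|^2+N^2/(2a^2)$. Hence

$$
\tfrac12\|x\|^2+\frac{3\kappa}{a^2}N^2\le W\le5\|x\|^2+\frac{5\kappa}{a^2}N^2\le6. \tag{14}
$$

First keep $\sigma$ unchanged over the step. Write $e=e(t_{k+1})$, so that $q^+=e\otimes q$ and $z=2e_v$. We have $\|x^+-x\|\le\|e-\mathbf 1\|\le\frac35N$ and $q_4^+=e_4q_4-e_v^\top q_v$. It follows that

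$$
U^+-U=z^\top x+2(1-e_4)\sigma q_4\le z^\top x+\tfrac9{25}N^2,
$$

$$
(x^+)^\top H^+-x^\top H\le-a\,x^\top z-a\gamma\,x^\top u+\tfrac35N\big(N+a\gamma\|u\|\big).
$$

The terms in $x^\top z$ cancel in $V^+-V$. Using $\frac35N\|u\|\le\frac14\|u\|^2+\frac9{25}N^2$, $\|u\|^2\le x^\top u$ and $a\le\frac1{36}$, we obtain

$$
V^+-V\le-\tfrac34\gamma\,x^\top u+\frac{N^2}a .
$$

By (13) with $s=1$, and since $20\kappa^2\gamma/a=\frac14$,

$$
\frac{4\kappa}{a^2}\big((N^+)^2-N^2\big)\le-\frac{2N^2}a+\frac\gamma4\|u\|^2 .
$$

Adding the two inequalities gives

$$
W^+-W\le-\frac\gamma2\,x^\top u-\frac{N^2}a. \tag{15}
$$

If $\sigma$ changes sign at $t_{k+1}$, then $U$ decreases by at least $2$, while $x^\top H/a$ increases by at most $2N_*/a=\delta/(8\kappa)$. So (15) holds in that case too.

Since $x^\top u\ge\delta\|x\|^2$, inequalities (14) and (15) imply $W^+\le(1-\gamma\delta/10)W$. After at most $\ell=\lceil\frac{10}{\gamma\delta}\ln\frac{12}{\delta^2}\rceil$ steps we therefore have $W\le\delta^2/2$. From then on $u=x$ and $W^+\le(1-\gamma/10)W$. Thus

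$$
W(t_k)\le e^{-\gamma(k-\bar k-\ell)/10}\,W(t_{\bar k}),\qquad k\ge\bar k .
$$

*Step 4: conclusion.* On $[t_k,t_{k+1})$ we have $X(t)\le\|x\|+2N$, while $N\le5\kappa X(t_k)$. Step 3 of the proof of Theorem 1 now applies, with entry time $t_{\bar k}$ and $\lambda=\gamma/20$. ∎

**Remark 3.** The rate $\lambda$ does not depend on $m_{max}$, which affects only $K$. The numerical constants in (8) were chosen to keep the proof short. They are very conservative and are not proposed as a flight tuning.

### 3.3 Output feedback without prior bounds

In this subsection the units are fixed once and for all, and $Y=\|q_v\|+\|h\|$.

For $n\ge1$, let $\mathcal C_n$ be the controller of Theorem 2 designed for the guessed data

$$
(J_{min},J_{max},T,\mu)=(1/n,\ n,\ n,\ 1/n),
$$

with the largest $\delta$ allowed by (8). It is started from $p=0$ and $\sigma_0q_4\ge0$. After each update, $p$ is replaced by $\operatorname{sat}_{nB_0m_{max}}(p)$. By Theorem 2, this truncation is inactive if the guessed data are valid. Whether they are valid or not, (4) gives

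$$
\|m\|\le m_{max},\qquad \|\dot h\|\le B_0m_{max}. \tag{16}
$$

Let $K_n,\lambda_n$ be the constants of Theorem 2 for the guessed data. Define recursively

$$
r_n=n+B_0m_{max}\sum_{j<n}D_j,\qquad D_n=K_nr_n+\lambda_n^{-1}\ln(nK_n).
$$

The controller works in stages $i=0,1,\dots$. Stage $i$ begins at time $\tau_i$, with $\tau_0=t_0$, and consists of three operations.

1. Keep $m=0$ on $[\tau_i,\tau_i+1]$ and record
$$
y_i=\|q_v(\tau_i)\|+\max_{\tau_i\le t\le\tau_i+1}\big\|\big(q(t)\otimes q(\tau_i)^*\big)_v\big\| .
$$
2. Say that the stage *passes* if $y_i\le2^{-i}y_0$. Set $n_0=1$. For $i\ge1$, set $n_i=n_{i-1}$ if the stage passes, and $n_i=n_{i-1}+1$ otherwise.
3. Run $\mathcal C_{n_i}$ from time $\tau_i+1$ until $\tau_{i+1}=\tau_i+1+D_{n_i}$.

**Theorem 3.** *This controller depends only on $B_0$ and $m_{max}$, and it satisfies $\|m\|\le m_{max}$. For all $J_{min},J_{max},T,\mu$ and $r>0$ there are $K,\lambda>0$ such that, under Assumptions 1 and 2, every solution with $Y(t_0)\le r$ satisfies*

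$$
Y(t)\le Ke^{-\lambda(t-t_0)}\,Y(t_0),\qquad t\ge t_0 .
$$

*Moreover, the index $n_i$ is eventually constant.*

*Proof.* We may assume $r\ge1$. Write $Y_i=Y(\tau_i)$. All constants depend only on $B_0$, $m_{max}$, $r$ and the true data $J_{min},J_{max},T,\mu$.

*Step 1: $y_i$ measures the state.* On $[\tau_i,\tau_i+1]$ the momentum $h$ is constant. Put $e=q(t)\otimes q(\tau_i)^*$ and $E=\max\|e_v\|$ on this interval. Then $E\le\|h\|/(2J_{min})$.

If $E\le1/(4\kappa)$, then $\|e-\mathbf 1\|\le1/(2\kappa)$. Integrating as in (11), we find

$$
2E\ge\frac{\|h\|}{J_{max}}-\frac{\|h\|}{2\kappa J_{min}}=\frac{\|h\|}{2J_{max}} .
$$

Hence, with $c_0=\min\{1/(4\kappa),1/(4J_{max})\}$ and $C_0=1+1/(2J_{min})$,

$$
c_0\min\{1,Y_i\}\le y_i\le\min\{2,\,C_0Y_i\},\qquad Y(\tau_i+1)\le C_0Y_i. \tag{17}
$$

*Step 2: growth in one stage.* In each sampling interval of $\mathcal C_n$, the vector $H$ is constant and $\|p\|$ is nonincreasing. Both $\|z_k\|$ and the variation of $q$ are at most $n(\|H\|+\|p(t_k)\|)/J_{min}$, and $\|\operatorname{sat}_\delta(x_k)\|\le\|q_v(t_k)\|$. So $X$ grows by at most a fixed factor per interval, even if the guess is wrong. There is therefore a nondecreasing sequence $G_n\ge1$ such that

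$$
Y(t)\le G_{n_i}Y_i\qquad\text{on }[\tau_i,\tau_{i+1}]. \tag{18}
$$

This settles the case $Y_0=0$. Otherwise put $\xi_i=2^iY_i/Y_0$.

*Step 3: passing stages.* Choose $i_0$ with $2^{1-i_0}<c_0$. If a stage $i\ge i_0$ passes, then $y_i<c_0$. By (17), $Y_i<1$ and $\xi_i\le C_0/c_0$. For $i<i_0$, the number $\xi_i$ is bounded by (18), because $n_i\le i+1$. Thus there is $C_1\ge1$ such that $\xi_i\le C_1$ at every passing stage.

*Step 4: stages with a large index contract.* The guess of $\mathcal C_n$ is valid when $n\ge\max\{1/J_{min},J_{max},T,2/\mu\}$. Indeed, an interval of length $n\ge T$ contains at least $n/(2T)$ disjoint intervals of length $T$, so the mean of $\Pi$ over it is at least $\frac\mu2I$. Fix an integer

$$
n_*\ge\max\{1/J_{min},\ J_{max},\ T,\ 2/\mu,\ 1+C_1r,\ 4C_0\}.
$$

Given $i$, let $j\le i$ be the last passing stage. It exists because stage $0$ passes. The indices $n_j,\dots,n_i$ are strictly increasing, so (16) gives

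$$
Y(\tau_i+1)\le1+\|h(\tau_j)\|+B_0m_{max}\sum_{n<n_i}D_n\le1+C_1r+r_{n_i}-n_i .
$$

If $n_i\ge n_*$, the right side is at most $r_{n_i}$. Theorem 2 and the definition of $D_n$ then give $Y_{i+1}\le Y(\tau_i+1)/n_i\le Y_i/4$. That is,

$$
n_i\ge n_*\quad\Longrightarrow\quad\xi_{i+1}\le\xi_i/2. \tag{19}
$$

Fewer than $n_*$ of the stages $j,\dots,i-1$ have index below $n_*$. By (18) and (19),

$$
\xi_i\le\Xi:=C_1(2G_{n_*})^{n_*}\qquad\text{for all }i .
$$

*Step 5: the index is bounded.* If stage $i$ does not pass, then (17) gives $C_0Y_i>2^{-i}y_0\ge2^{-i}c_0Y_0/r$. Hence $\xi_i>c_0/(C_0r)$. By (19), this can happen at most $\log_2(\Xi C_0r/c_0)$ times after the index has reached $n_*$.

So the nondecreasing index is bounded by a constant $\bar n$, and the stages have bounded length. During stage $i$ we have $Y(t)\le G_{\bar n}\,\Xi\,2^{-i}Y_0$, which is the required estimate. ∎

**Remark 4.** Unlike in Theorem 2, the rate obtained here depends on $r$. The switching test also relies on exact measurements. Under persistent noise the index could grow without bound.

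### 3.4 Limitations on every controller

Call a controller *nonanticipating* if its input is locally integrable and, on each interval $[0,t]$, is determined by the initial state, the inertia and the restriction of $B$ to $[0,t]$. Such a controller may know $J$, measure the whole state, and use arbitrarily large moments.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) Let $B$ be measurable and bounded. Suppose there are $r,T_1>0$ such that, for every $t_0\ge0$ and every initial state with $q_v=0$ and $\|h\|=r$, some input with $\|m\|\le m_{max}$ achieves $\|h(t_0+T_1)\|\le r/2$. Then Assumption 2 holds.*

*(ii) Let $T>0$ and $0<\mu\le\frac14$. For every nonanticipating controller and every initial state with $h(0)\neq0$, there is a field with $\|B\|=B_0$ satisfying (2) for which*

$$
\|h(jT/2)\|\ge(1-2\mu)^j\,\|h(0)\|,\qquad j=0,1,2,\dots
$$

*Hence no such controller guarantees an exponential rate larger than $6\mu/T$ for all fields satisfying (2).*

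*Proof.* (i) Let $w$ be a unit vector and take $h(t_0)=rw$. With $\bar B$ as in Remark 1,

$$
|w^\top\dot h|\le m_{max}\|B\times w\|\le m_{max}\bar B\,(w^\top\Pi w)^{1/2}.
$$

The quantity $w^\top h$ decreases by at least $r/2$. The Cauchy–Schwarz inequality then gives

$$
\frac1{T_1}\int_{t_0}^{t_0+T_1}w^\top\Pi w\,dt\ge\Big(\frac r{2m_{max}\bar BT_1}\Big)^2 .
$$

(ii) Put $h_j=h(jT/2)$, and define $\varphi\in(0,\pi/2)$ by $\cos\varphi=1-2\mu$. We take $B=B_0b_j$ on $[jT/2,(j+1)T/2)$, with unit vectors $b_j$ chosen recursively from $b_0=h_0/\|h_0\|$.

The vectors $b_0,\dots,b_j$ determine $h_{j+1}$. Since the torque is orthogonal to the field, $b_j^\top h_{j+1}=b_j^\top h_j$. Choose a unit vector $w_j\perp b_j$ with $w_j^\top h_{j+1}\ge0$, and set

$$
b_{j+1}=b_j\cos\varphi+w_j\sin\varphi .
$$

Then $b_{j+1}^\top h_{j+1}\ge(1-2\mu)\,b_j^\top h_j$, which gives the lower bound.

It remains to check (2). Let $\Pi_j=I-b_jb_j^\top$. The largest eigenvalue of $b_jb_j^\top+b_{j+1}b_{j+1}^\top$ is $1+\cos\varphi$, so $\Pi_j+\Pi_{j+1}\ge2\mu I$. The mean of $\Pi$ over any interval of length $T$ equals

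$$
\frac\theta2(\Pi_j+\Pi_{j+1})+\frac{1-\theta}2(\Pi_{j+1}+\Pi_{j+2})
$$

for some $j$ and some $\theta\in[0,1]$. Thus (2) holds. Finally, $-2\ln(1-2\mu)\le6\mu$ for $\mu\le\frac14$. ∎

**Remark 5.** For fixed $\kappa$ and $\mu\le\frac14$, Theorems 2 and 4 show that the best guaranteed rate has order $\mu/T$. Rate gyros, exact knowledge of the inertia and unlimited moments cannot improve this order. This is a worst-case statement over all fields satisfying (2), and it does not restrict a controller designed for one known orbit. Bounds of the same order for uncontrolled degenerate gradient flows are proved in [14].

## 4. Application to the dipole model

On a circular orbit, the field used in [3] is a positive constant multiple of

$$
F(t)=3\big(\hat m(t)^\top\hat r(t)\big)\hat r(t)-\hat m(t).
$$

The unit position vector $\hat r$ rotates in the orbital plane at a rate $\omega_o>0$. The direction of the dipole is

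$$
\hat m=(\sin\theta_m\cos\psi_m,\ \sin\theta_m\sin\psi_m,\ \cos\theta_m)^\top,\qquad \psi_m=\omega_et+\alpha_0,
$$

where $\omega_e>0$ is the rotation rate of the Earth. In [3], $\theta_m=170^\circ$ and the condition $\Gamma_{av}>0$ is a hypothesis on the orbit.

**Proposition 5.** *If $\sin\theta_m\ne0$, then $\Gamma_{av}>0$ on every circular orbit. Hence Assumption 2 holds.*

*Proof.* Suppose $w^\top\Gamma_{av}w=0$ for a real unit vector $w$. The trigonometric polynomial $F\times w$ then has zero mean square, so it vanishes identically.

Let $m_+$ be the coefficient of $e^{i\omega_et}$ in $\hat m$, and $r_+$ that of $e^{i\omega_ot}$ in $\hat r$. The coefficient of $F$ at the frequency $2\omega_o+\omega_e$ is $3(m_+^\top r_+)r_+$. The real and imaginary parts of $r_+$ are orthogonal and have equal nonzero length. Therefore $r_+\times w\ne0$ and $r_+^\top r_+=0$. The first fact forces $m_+^\top r_+=0$. Since $m_+$ is a nonzero multiple of $(1,-i,0)^\top$, the second fact shows that $r_+$ is also a multiple of this vector.

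Thus $\hat r=(\cos\psi_o,\sin\psi_o,0)^\top$ with $\dot\psi_o=\omega_o$, and

$$
F_1+iF_2=\tfrac12\sin\theta_m\big(e^{i\psi_m}+3e^{i(2\psi_o-\psi_m)}\big).
$$

Because $F$ is parallel to $w$, this function stays on a fixed real line through the origin of $\mathbb C$. Its coefficients at opposite frequencies must then have equal moduli. But the coefficient at $\omega_e$ is nonzero and the one at $-\omega_e$ is zero. This contradiction proves $\Gamma_{av}>0$, and Remark 1 gives Assumption 2. ∎

Within the model of [3], the single controller of Theorem 3 therefore stabilizes every rigid spacecraft, on every circular orbit, from every initial attitude and angular rate. The constants $T$ and $\mu$, and with them the speed of convergence, depend on the orbit.

## 5. Conclusions

In a bounded, persistently exciting field, magnetorquers with any positive moment limit suffice for global inertial pointing with exponential convergence. Neither rate measurements nor knowledge of the inertia are needed. Persistent excitation cannot be dropped if the convergence is to be uniform. When bounds are known, an explicit output feedback attains the best worst-case order of convergence for a fixed ratio of the inertia bounds.

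The results are analytical, and no simulations are reported. Less conservative gains, the optimal dependence on $\kappa$, and the effects of noise and environmental torques remain to be studied.

## Appendix

Exponential stability under persistent excitation is classical [13, 14]. We include a proof with the constants used above.

**Lemma 6.** *Let Assumption 2 hold with $T=1$, and let $\nu=\mu/3$. The transition matrix $\Phi$ of $\dot p=-\Pi(t)p$ satisfies, for $t\ge s\ge0$,*

$$
\|\Phi(t,s)\|\le1,\qquad \|\Phi(s+1,s)\|\le1-\nu,\qquad \|\Phi(t,s)\|\le2e^{-\nu(t-s)} .
$$

*Proof.* The first bound follows from $\Pi\ge0$. Let

$$
D=\int_s^{s+1}p^\top\Pi p\,dt=\tfrac12\big(\|p(s)\|^2-\|p(s+1)\|^2\big).
$$

Since $\Pi\le I$, we have $\|p(t)-p(s)\|^2\le(t-s)D$ on $[s,s+1]$. By (2) and the triangle inequality in $L^2(s,s+1)$,

$$
\sqrt\mu\,\|p(s)\|\le\Big(\int_s^{s+1}\|\Pi(t)^{1/2}p(s)\|^2dt\Big)^{1/2}\le\sqrt D+\sqrt{D/2}\le\sqrt{3D}.
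$$

Hence $\|p(s+1)\|^2\le(1-2\nu)\|p(s)\|^2$, which gives the second bound. The third follows by iteration, since $e^\nu<2$. ∎
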